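\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\LCS}{\operatorname{LCS}}
\newcommand{\WIN}{\operatorname{WIN}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\sub}{\trianglelefteq}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{The longest common subsequence of many overlapping words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z$ be a uniformly random word of length $n+N$ over a fixed alphabet
of size $k$. How long is the longest word that is a subsequence of
\emph{every} window of length $n$ in $Z$? For $N=\alpha n$ with $\alpha$
fixed, we prove that the answer is asymptotic to
$n\max_q(1-\alpha/q)\gamma_q$, where $\gamma_q$ is the Chv\'atal--Sankoff
constant of $q$ independent words. This limit has infinitely many phase
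transitions in $\alpha$. It comes from a formula, accurate to $o(n)$, for
an arbitrary family of subwords of length at most $n$ in a random word of
length $e^{o(n)}$. We also show that, with high probability, the answer is
$n/k+\Theta(n^2/N)$ for $n\le N\le n^{4/3}/\log^{1/3}n$. The lower bound
persists up to $N=cn^{3/2}/\sqrt{\log n}$.
\end{abstract}

\section{Introduction}
Fix $k\ge2$. All words are over $[k]=\{1,\dots,k\}$, and $Z\sim[k]^n$ means
that $Z$ is uniformly random of length $n$. Positions are numbered from
$0$. An \emph{interval} $I=[a,b)$ is a set of consecutive positions, and
the symbols in it form the \emph{subword} $Z[I]=Z[a,b)$. Subwords of length
$n$ are called \emph{windows}. An \emph{embedding} of $C$ in $Z$ is a
strictly increasing map $P$ with $Z[P(t)]=C[t]$ for all $t$. If one exists,
then $C$ is a \emph{subsequence} of $Z$, written $C\sub Z$. The greatest
length of a common subsequence of $W_1,\dots,W_q$ is $\LCS(W_1,\dots,W_q)$.

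For instance, \textsf{abcabcab} has four windows of length $5$. Only two
positions lie in all four, but their LCS is $3$: each window contains one
of the two copies of \textsf{abc}.

For reals $x_1,\dots,x_q\ge0$ and independent
$W_i\sim[k]^{\lfloor nx_i\rfloor}$, put
\[
\Gamma(x_1,\dots,x_q)=\lim_{n\to\infty}\frac{\E[\LCS(W_1,\dots,W_q)]}{n},
\qquad \gamma_q=\Gamma(\underbrace{1,\dots,1}_{q}).
\]
The limit exists by superadditivity. We have $\gamma_1=1$, and
$\gamma_2<1$ is the constant of Chv\'atal and Sankoff~\cite{CS}. Bounds on
$\gamma_q$ for larger $q$ are due to Dan\v{c}\'{\i}k~\cite{D} and to Kiwi
and Soto~\cite{KS}. Li, Ren and Wen~\cite{LRW} proved that
$\gamma_q=\frac12+\Theta(q^{-1/2})$ when $k=2$.

Motivated by DNA sequencing, Bukh and Hogenson~\cite{BH} considered two
windows of one random word that share $\ell$ positions. They showed that
the LCS is about $\max(\ell,\gamma_2n)$. So for two windows the overlap
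either accounts for the whole LCS or has no first-order effect.

A sequencing experiment produces many overlapping reads, and we ask what is
common to all of them. In particular, we study
\[
\WIN(n,N)=\LCS\bigl(Z[0,n),Z[1,n+1),\dots,Z[N,N+n)\bigr),
\qquad Z\sim[k]^{n+N}.
\]
Occurrences of a \emph{given} word in sliding windows have been studied
both algorithmically~\cite{KKMP} and in random texts~\cite{AGS}. We know of
no earlier work on $\WIN$, or on the LCS of more than two overlapping
random words.

\section{Results}
An interval that contains another imposes no further constraint on a common
subsequence. It is therefore enough to consider \emph{chains}: families of
nonempty intervals $I_j=[a_j,b_j)$ with $a_1<\dots<a_r$ and
$b_1<\dots<b_r$. A \emph{grouping} is a partition of $\{1,\dots,r\}$ into
\emph{groups} of consecutive indices. The \emph{core} of the group
$\{i,\dots,j\}$ is $I_i\cap\dots\cap I_j=[a_j,b_i)$, which may be empty. A
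grouping whose cores have lengths $\ell_1,\dots,\ell_q$ has \emph{value}
$\Gamma(\ell_1,\dots,\ell_q)$.

Let $F$ be the largest value of a grouping. For $r\ge2$, let $F^*$ be the
largest value of a grouping with at least two groups. Then
$F=\max(\ell,F^*)$, where $\ell=|I_1\cap\dots\cap I_r|$.

Our first theorem says that it is optimal to let each group share one
embedding, and that different cores then behave like independent words,
however much they overlap. There is no restriction on $r$.

\begin{thm}\label{chains}
For every $\varepsilon>0$ there is $c=c(k,\varepsilon)>0$ with the
following property. If $n$ is large and $Z$ is a uniformly random word of
length at most $e^{cn}$, then with probability at least $1-e^{-cn}$ every
chain of intervals of length at most $n$ satisfies
\begin{enumerate}
\item[(a)] $|\LCS(Z[I_1],\dots,Z[I_r])-F|\le\varepsilon n$;
\item[(b)] $\LCS(Z[I_1],\dots,Z[I_r])=\ell$ if $r\ge2$ and
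$\ell\ge F^*+\varepsilon n$.
\end{enumerate}
\end{thm}

For two windows this recovers the first-order result of~\cite{BH}, where
finer error terms are given. For the family of all windows, the two phases
of~\cite{BH} are replaced by infinitely many. Define
\[
f(\alpha)=\sup_{q\ge1}\Bigl(1-\frac{\alpha}{q}\Bigr)\gamma_q,\qquad
\alpha_k=\inf_{q\ge2}\frac{1-\gamma_q}{1-\gamma_q/q}\ge1-\gamma_2>0.
\]

\begin{thm}\label{windows}
Fix $\alpha,\varepsilon>0$ and let $N=\lfloor\alpha n\rfloor$.
\begin{enumerate}
\item[(a)] With probability $1-e^{-\Omega(n)}$ we have
$|\WIN(n,N)-f(\alpha)n|\le\varepsilon n$.
\item[(b)] If $\alpha<\alpha_k$, then $\WIN(n,N)=n-N$ with probability
$1-e^{-\Omega(n)}$. If $\alpha>\alpha_k$, then $f(\alpha)>1-\alpha$.
\item[(c)] The supremum defining $f$ is attained. The function $f$ is
convex and piecewise linear, with finitely many corners in each bounded
interval and infinitely many in all. As $\alpha\to\infty$, we have
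$f(\alpha)=1/k+\Theta(1/\alpha)$, and every maximizing $q$ is
$\Theta(\alpha^2)$.
\end{enumerate}
\end{thm}

The last two theorems let $\alpha$ grow with $n$.

\begin{thm}\label{upper}
There is $C_k$ such that for every $N\ge n$, with probability $1-O(1/n)$,
\[
\WIN(n,N)\le\frac nk+C_k\Bigl(\frac{n^2}{N}+n^{2/3}\log^{1/3}n\Bigr).
\]
\end{thm}

\begin{thm}\label{lower}
There is $c_k>0$ such that for $n\le N\le c_kn^{3/2}/\sqrt{\log n}$, with
probability $1-O(1/n)$,
\[
\WIN(n,N)\ge\frac nk+c_k\frac{n^2}{N}.
\]
\end{thm}

Together they give $\WIN(n,N)=n/k+\Theta(n^2/N)$ for
$n\le N\le n^{4/3}/\log^{1/3}n$. Beyond this range our bounds do not match.
We conjecture that $\WIN(n,N)-n/k$ changes sign at $N=n^{3/2+o(1)}$.
Theorem~\ref{lower} proves one half of this. In the other direction, a
union bound using disjoint windows shows only that the difference is
negative once $N/n^2$ is large.

Logarithms are natural, implied constants may depend on $k$, and $n$ is
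always assumed to be large. We write $x^+=\max(x,0)$.

\section{Tools}
\begin{lem}[Azuma--Hoeffding inequality, see~\cite{M}]\label{azuma}
Let $X_0=0,X_1,\dots,X_t$ be a martingale in which each increment, given
the past, is confined to an interval of length $b$. Then
$\E[e^{\lambda X_t}]\le e^{\lambda^2b^2t/8}$ for real $\lambda$, and
$\Pr[X_t\ge u]\le\exp(-2u^2/b^2t)$ for $u>0$.
\end{lem}

In particular, this applies with $b=1$ to the deviation from the mean of a
function of $t$ independent symbols, if changing one symbol changes the
function by at most $1$.

We can search for a word $U$ in $W$ \emph{greedily}: scan $W$ from the left
and match each symbol of $U$ as early as possible. This finds the leftmost
embedding if there is one. Hence, for fixed $U$ and $W\sim[k]^x$,
\begin{equation}\label{binomial}
\Pr[U\sub W]=\Pr[\Bin(x,1/k)\ge|U|].
\end{equation}

\begin{lem}\label{shape}
Let $A=\sqrt{(\log k)/2}$ and $x=(x_1,\dots,x_q)$.
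\begin{enumerate}
\item[(a)] $\Gamma$ is symmetric, nondecreasing, homogeneous of degree one,
superadditive, and $1$-Lipschitz in the maximum norm. Deleting a coordinate
does not decrease it.
\item[(b)] $\Gamma(x,y)\ge\min(\Gamma(x),y/k)$.
\item[(c)] $\Gamma(x)\le\gamma_q(x_1+\dots+x_q)/q$ and
$1/k\le\gamma_q\le1/k+A/\sqrt q$.
\item[(d)] If $x_1\le\dots\le x_q$ and $Q\le q$, then
$\Gamma(x)\ge\Gamma(x_1,\dots,x_Q)-Ax_Q/\sqrt Q$.
\end{enumerate}
\end{lem}
\begin{proof}
Superadditivity comes from concatenation. If every word loses at most $d$
final symbols, a common subsequence without its last $d$ symbols remains
common. This gives the Lipschitz property, and the rest of (a) is
immediate. For (b), condition on the first $q$ words and apply
\eqref{binomial} to a prefix of their longest common subsequence.

The first inequality in (c) follows by summing the cyclic shifts of $x$, as
in~\cite{KS}, and the second follows from (b). By \eqref{binomial} and
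Lemma~\ref{azuma}, $q$ independent words of length $n$ have a common
subsequence of length $\lceil n/k+un\rceil$ with probability at most
$k^ne^{-2qu^2n}$. This proves the third.

Finally, (b) gives $\Gamma(x)\ge\min(\Gamma(x_1,\dots,x_Q),x_Q/k)$, while
(c) gives $\Gamma(x_1,\dots,x_Q)\le x_Q/k+Ax_Q/\sqrt Q$. These imply (d).
\end{proof}

Say that a property holds \emph{overwhelmingly} if, for some $c>0$ and all
large $n$, it has probability at least $1-e^{-cn}$ for a random $Z$ of any
length up to $e^{cn}$. A finite conjunction of such properties also holds
overwhelmingly.

\begin{lem}\label{disjoint}
Fix $\eta>0$. Overwhelmingly, for every $q$ and all pairwise disjoint
intervals $J_1,\dots,J_q$ of length at most $n$,
\[
\bigl|\LCS(Z[J_1],\dots,Z[J_q])-\Gamma(|J_1|,\dots,|J_q|)\bigr|\le\eta n.
\]
\end{lem}
\begin{proof}
We prove this with $6\eta$ in place of $\eta$. Choose $Q$ with
$A/\sqrt Q\le\eta$. For $q\le Q$, the Lipschitz property makes the
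convergence to $\Gamma$ uniform on $[0,1]^q$. By Lemma~\ref{azuma}, a given
tuple therefore has error above $\eta n$ with probability at most
$2e^{-\eta^2n/2Q}$. There are at most $Q(|Z|+1)^{2Q}$ tuples with $q\le Q$,
so overwhelmingly none of them has such an error.

For each disjoint $Q$-tuple, choose a longest common subsequence $C$ as a
function of its $Q$ subwords. Let $J$ be a further interval of length at
most $n$, disjoint from the tuple. By \eqref{binomial}, the prefix of $C$
of length $\min(|C|,\lfloor|J|/k-\eta n\rfloor^+)$ is a subsequence of
$Z[J]$, except with probability $e^{-2\eta^2n}$. Overwhelmingly this holds
for all tuples and all $J$.

Now let $q>Q$ and $|J_1|\le\dots\le|J_q|$, and take the word $C$ chosen for
$J_1,\dots,J_Q$. Since $|C|\le|J_Q|/k+2\eta n$, the LCS of all $q$ subwords
lies between $|C|-4\eta n$ and $|C|$. By Lemma~\ref{shape}(a,d), $|C|$ is
within $2\eta n$ of $\Gamma(|J_1|,\dots,|J_q|)$.
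\end{proof}

The next lemma adapts the exposure argument of~\cite[Lemma~5]{BH}. It says
that a displaced copy of an almost contiguous subsequence must be stretched
by a factor of about $k$.

\begin{lem}\label{displaced}
For every $\theta>0$ there is $\delta\in(0,\min(\theta,1/2))$ such that the
following holds overwhelmingly. Suppose $1\le t\le n$, and the positions
$i_1<\dots<i_t$ and $j_1<\dots<j_t$ satisfy $Z[i_s]=Z[j_s]$ for all $s$ and
$i_t-i_1<t+2\delta n$. If $j_s>i_s$ for all $s$, or $j_s<i_s$ for all $s$,
then $j_t-j_1+1>k(t-\theta n)$.
\end{lem}
\begin{proof}
By reversal, it suffices to treat $j_s>i_s$. Fix $i_1,\dots,i_t$ and $j_1$,
and scan the positions $y=j_1,j_1+1,\dots$. After $s-1$ matches, call $y$ a
match if $y>i_s$ and $Z[y]=Z[i_s]$. By induction, the $s$th match occurs no
later than $j_s$. Given $Z[0,y)$, a match at $y$ has probability at most
$1/k$. So the chance of $t$ matches within $k(t-\theta n)$ positions is at
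most $e^{-2\theta^2n/k}$. The number of choices we fixed is at most
$n|Z|^2\sum_{u\le2\delta n}\binom{2n}{u}$, and the sum is below
$e^{\theta^2n/k}$ when $\delta$ is small.
\end{proof}

Put $K=2k^{k+1}$. Call $Z$ \emph{$h$-rich} if each of its subwords of
length $Kh$ has every word of $[k]^h$ as a subsequence. Such a subword
splits into $2k^kh$ pieces of length $k$, and it is enough that $h$ of them
equal $12\cdots k$. So for random $Z$,
\begin{equation}\label{rich}
\Pr[Z\text{ is not $h$-rich}]\le|Z|\exp(-h/k^k).
\end{equation}

Our main tool is deterministic. Whenever two embeddings come close, we
splice them into one, until those that remain are far apart. A splice may
step backwards, so we need a relaxed notion of embedding.

Let $C_1,\dots,C_B\in[k]^h$ and $H=Kh$. A \emph{track} for a group
$\{i,\dots,j\}$ of a chain is a sequence of intervals $J_v=[x_v,y_v)$,
$1\le v\le B$, such that $C_v\sub Z[J_v]$, $|J_v|\le H$ and $y_B\le b_i$.
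Its \emph{debt} is
\[
D=(a_j-x_1)^++\sum_{v=2}^{B}(y_{v-1}-x_v)^+ .
\]
Telescoping gives
\begin{equation}\label{tracklength}
\sum_v|J_v|\le b_i-a_j+D .
\end{equation}

\begin{lem}\label{splice}
Let $Z$ be $h$-rich, let $g$ be a positive integer, and let $C_1\cdots C_B$
be a common subsequence of the subwords of a chain. Then there is a
grouping, with one track for each group, such that
\begin{enumerate}
\item[(a)] for each $v$, the $v$th intervals of the tracks are pairwise
disjoint;
\item[(b)] the track of $\{i,\dots,j\}$ has debt at most
$g+H+(H/g)(a_j-a_i)$.
\end{enumerate}
\end{lem}
\begin{proof}
For a track of $\{i,\dots,j\}$ set $y_0=a_j-g$. We maintain the inequality
\begin{equation}\label{invariant}
\sum_{v=1}^B(y_{v-1}-x_v)^+\le
H\bigl(\lfloor a_j/g\rfloor-\lfloor a_i/g\rfloor\bigr),
\end{equation}
which implies (b).

Begin by grouping the indices according to $\lfloor a_j/g\rfloor$. For the
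group $\{i,\dots,j\}$, let $x_1=a_i$, let $y_v$ be least with
$C_v\sub Z[x_v,y_v)$, and let $x_{v+1}=y_v$. This is the greedy embedding
in $I_i$, so $y_B\le b_i$. Richness gives $|J_v|\le H$. Both sides of
\eqref{invariant} are zero.

Suppose adjacent groups $\{i,\dots,j\}$ and $\{j+1,\dots,j'\}$ have tracks
$(J_v)$ and $(J'_v)$ with $x'_v<y_v$ for some $v$. Merge them, and give the
union the track
\[
J'_1,\dots,J'_{v-1},J_v,\dots,J_B .
\]
It still ends by $b_i$, and its $y_0$ is $y'_0$. Since $x'_v<x_v+H$, the
left side of \eqref{invariant} for this track is at most $H$ plus the two
old left sides. As $\lfloor a_{j+1}/g\rfloor\ge\lfloor a_j/g\rfloor+1$, the
inequality is preserved. When no merge is possible, $y_v\le x'_v$ for all
adjacent groups and all $v$, which gives (a).
\end{proof}

\section{Proof of Theorem~\ref{chains}}
As in~\cite{BH}, we compare with independent words by cutting into blocks
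whose constituent subwords are disjoint.

\paragraph{Lower bound in (a).}
Fix an integer $B\ge5/\varepsilon$ and assume the conclusion of
Lemma~\ref{disjoint} with $\eta=B^{-2}$. Let $g=B\lceil n/B^2\rceil$, so
that $n/B\le g\le2n/B$. Take a grouping of value $F$. If some core has
length at most $2g$, then $F\le\varepsilon n$ and we are done.

Otherwise shrink each core, by less than $2g$, to an interval whose
endpoints are multiples of $g$. Discard repetitions, and then discard the
intervals that contain another. We are left with a chain $[c_u,d_u)$ whose
vector of lengths $x$ has $\Gamma(x)\ge F-2g$. Every $I_j$ contains one of
its members.

Cut each member into $B$ equal parts. The $v$th part begins at
$(1-\frac{v-1}{B})c_u+\frac{v-1}{B}d_u$, which grows by at least $g$ when
$u$ grows by one. The parts have length at most $g$, so the $v$th parts are
pairwise disjoint. Concatenating their longest common subsequences over $v$
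gives a common subsequence of length at least
\[
B\bigl(\Gamma(x/B)-\eta n\bigr)\ge F-2g-n/B\ge F-\varepsilon n .
\]

\paragraph{Upper bound in (a).}
Let $\theta=\varepsilon/(3k+6)$ and take $\delta$ from
Lemma~\ref{displaced}. Set
\[
g=\lfloor\delta n/4\rfloor,\qquad h=\lfloor\delta g/20K\rfloor,\qquad
\eta=\delta^3/200K,\qquad Q=\lceil A^2/\delta^2\rceil .
\]
Overwhelmingly, $Z$ is $h$-rich and satisfies the conclusions of
Lemmas~\ref{disjoint} and~\ref{displaced}. Assume this from now on.

Let $C$ be a common subsequence with $|C|\ge h$; shorter ones need no
attention. Drop fewer than $h$ final symbols, write the rest as
$C_1\cdots C_B$, and apply Lemma~\ref{splice}. For any group, the right
side of \eqref{tracklength} is nonnegative and is at most
$n+\frac32g-\frac12(a_j-a_i)$. Thus $a_j-a_i\le5n$, and the largest debt
$D$ satisfies
\[
D+h\le g+2H+5nH/g\le\delta n .
\]

Keep the $Q$ groups with the shortest cores, or all groups if there are
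fewer. Let $z_v$ be the vector of lengths of the $v$th intervals of their
tracks. These intervals are disjoint and each contains $C_v$ as a
subsequence, so $h\le\Gamma(z_v)+\eta n$. Since $B\le n/h$, summing gives
$Bh\le\Gamma(\sum_vz_v)+\delta n$.

By \eqref{tracklength}, each coordinate of $\sum_vz_v$ exceeds the length
of the corresponding core by at most $D$. By Lemma~\ref{shape}(d),
restoring the other groups lowers the value by at most $\delta n$. Hence
\begin{equation}\label{value}
|C|\le(\text{value of the grouping})+3\delta n\le F+\varepsilon n .
\end{equation}

\paragraph{Part (b): a longer word must resemble the overlap.}
Suppose $\ell\ge F^*+\varepsilon n$ and $C$ is a common subsequence of
length $m=\ell+1$. Write $[a,b)=[a_r,b_1)$ for the overlap. By
\eqref{value}, Lemma~\ref{splice} produces a single group.

Embed each $C_v$ in the $v$th interval of its track, and let
$p_1,\dots,p_{Bh}$ be the positions used. With $p_0=a-1$ and $p_{Bh+1}=b$,
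we have $\sum_t(p_{t-1}+1-p_t)^+\le D$. Call $t\ge1$ a \emph{record} if
$p_t$ exceeds all earlier terms, and put $d_t=\max_{s\le t}p_s-p_t$. At a
record, $d_t=0\le d_{t-1}$. At any other index,
$d_t+1=d_{t-1}+(p_{t-1}+1-p_t)$. So $d_{Bh+1}$ plus the number of
non-records is at most $D$.

If $u\ge1$ of the records $t\le Bh$ have $p_t\ge b$, then $Bh+1$ is a
non-record and $d_{Bh+1}\ge u-1$. It follows that all but $D$ of the
indices $1,\dots,Bh$ are records with $p_t\in[a,b)$.

Thus there is a set $T\subseteq[0,m)$ with $|T|\ge m-\delta n$ and a
strictly increasing map $\varphi\colon T\to[a,b)$ with
$Z[\varphi(t)]=C[t]$. Its image misses at most $\delta n$ points of
$[a,b)$. Counting the elements of $T$ on either side of $t$ gives
$|\varphi(t)-a-t|\le\delta n$.

\paragraph{Part (b): two embeddings that never meet.}
Let $P_j$ be the leftmost embedding of $C$ in $I_j$. Then $P_j\le P_{j+1}$
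pointwise, and if they agree at some $t$, they agree afterwards. If every
consecutive pair agreed somewhere, $P_r$ would end where $P_1$ does. It
would then embed $C$ in $[a,b)$, which is too short. So there is $j$ such
that $P=P_j$ and $P'=P_{j+1}$ satisfy $P(t)<P'(t)$ for all $t$.

Both $P(t)-t$ and $P'(t)-t$ are nondecreasing, so we can write
\[
\{t:P(t)<a+t-\delta n\}=[0,\sigma),\qquad
\{t:P'(t)>a+t+\delta n\}=[m-\tau,m).
\]
Put $\rho=(\delta+\theta)n$ and $\mu=m-\sigma-\tau$. We use
Lemma~\ref{displaced} three times.

If $\mu>0$, the values of $P$ and $P'$ on $[\sigma,m-\tau)$ all lie in one
interval of length at most $\mu+2\delta n$. Comparing $P$ with $P'$ gives
$k(\mu-\theta n)<\mu+2\delta n$. In all cases, therefore, $\mu\le2\rho$.

On $T\cap[0,\sigma)$ we have $P<\varphi$, and $P$ takes values in
$[a_j,a+\sigma)$. Comparing $\varphi$ with $P$ gives
$a+\sigma-a_j\ge k(\sigma-\rho)$; this is trivial if $\sigma\le\rho$. On
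$T\cap[m-\tau,m)$ we have $P'>\varphi$, and $P'$ takes values in
$[b-\tau,b_{j+1})$. In the same way, $b_{j+1}-b+\tau\ge k(\tau-\rho)$.

The groups $\{1,\dots,j\}$ and $\{j+1,\dots,r\}$ thus have cores of lengths
\[
b-a_j\ge\ell+(k-1)\sigma-k\rho,\qquad b_{j+1}-a\ge\ell+(k-1)\tau-k\rho .
\]
Decreasing $\sigma$ and $\tau$ if necessary, we may assume
$\ell-2\rho\le\sigma+\tau\le\ell$. By Lemma~\ref{shape}(a,b),
\[
F^*\ge\Gamma(k\sigma,\sigma)+\Gamma(\tau,k\tau)-k\rho
\ge\ell-(k+2)\rho>\ell-\varepsilon n,
\]
a contradiction.\qed

\section{Proof of Theorem~\ref{windows}}
The $N+1$ windows form a chain, and a group of $w$ of them has a core of
length $(n+1-w)^+$. A grouping with an empty core has value $0$. Any other
grouping into $q$ groups has value at most $\gamma_q(n+1-N/q)$, by
Lemma~\ref{shape}(c).

Conversely, for $q\le N+1$, groups of nearly equal sizes have cores of
length at least $n-N/q$. For $q>N+1$, the grouping into singletons has
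value $\gamma_{N+1}n\ge\gamma_qn$. Hence $F=f(\alpha)n+O(1)$, and (a)
follows from Theorem~\ref{chains}(a).

The same estimate gives $F^*\le n\sup_{q\ge2}(1-\alpha/q)\gamma_q+O(1)$.
For $q\ge2$,
\[
(1-\alpha)-\Bigl(1-\frac\alpha q\Bigr)\gamma_q
=\Bigl(1-\frac{\gamma_q}{q}\Bigr)
\Bigl(\frac{1-\gamma_q}{1-\gamma_q/q}-\alpha\Bigr).
\]
If $\alpha<\alpha_k$, this is at least $(\alpha_k-\alpha)/2$ for all
$q\ge2$, and Theorem~\ref{chains}(b) applies. If $\alpha>\alpha_k$, it is
negative for some $q$. This proves (b).

For (c) we use Theorem~\ref{lower}, whose proof does not depend on this
section. Together with (a), it gives $f(\alpha)\ge1/k+c_k/\alpha$ for
$\alpha\ge1$. On the other hand, by Lemma~\ref{shape}(c),
\[
\Bigl(1-\frac\alpha q\Bigr)\gamma_q
\le\frac1k+\frac{A}{\sqrt q}-\frac{\alpha}{kq}
\le\frac1k+\frac{kA^2}{4\alpha}.
\]
So $f(\alpha)=1/k+\Theta(1/\alpha)$. As $f$ is nonincreasing, these bounds
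also show that on any bounded interval $f$ is the maximum of finitely many
of the linear functions. For $\alpha\ge1$, a maximizing $q$ has
$A/\sqrt q\ge c_k/\alpha+\alpha/kq$, and so
$\alpha/kA\le\sqrt q\le A\alpha/c_k$. Finally, a function of the form
$1/k+\Theta(1/\alpha)$ is not linear on any half-line. Hence $f$ has
infinitely many corners.\qed

\section{Proof of Theorem~\ref{upper}}
Adding windows cannot increase the LCS, so we may assume $N\le n^2$. Let
\[
h=\lceil n^{2/3}\log^{1/3}n\rceil,\qquad H=Kh,\qquad
\Delta_q=\sqrt{kqh(h\log k+6q\log n)/2}.
\]
Fix $U\in[k]^h$ and $q$ disjoint intervals of total length
$y\le k(qh-\Delta_q)$. By \eqref{binomial}, $U$ is a subsequence of all $q$
subwords with probability at most
\[
\Pr[\Bin(y,1/k)\ge qh]\le\exp(-2\Delta_q^2/kqh)=k^{-h}n^{-6q}.
\]
There are at most $k^hn^{5q}$ choices of $U$ and the intervals. So with
probability $1-O(1/n)$, for every $q$, any $q$ disjoint subwords with a
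common subsequence of length $h$ have total length above $k(qh-\Delta_q)$.
By \eqref{rich} we may also assume that $Z$ is $h$-rich.

Let $B=\lfloor\WIN(n,N)/h\rfloor$, which we may take to be positive. Apply
Lemma~\ref{splice} with $g=2H$, and let $q$ be the number of groups. By
\eqref{tracklength}, the track of a group of $w$ windows has total length
at most $n+3H-(w-1)/2$. We now add the lengths of all intervals of all
tracks, first for each $v$ and then for each track. This gives
\[
Bk(qh-\Delta_q)\le q(n+4H)-N/2 .
\]
Divide by $kq$ and use $B\le n/h$ to obtain
\[
Bh\le\frac nk+\frac{4H}{k}+n\sqrt{\frac{3k\log n}{h}}
+\Bigl(n\sqrt{\frac{k\log k}{2q}}-\frac{N}{2kq}\Bigr).
\]
The bracket is a quadratic in $q^{-1/2}$ with maximum $(k^2\log k)n^2/4N$.
The two terms before it are $O(h)$, and $\WIN(n,N)<Bh+h$.\qed

\section{Proof of Theorem~\ref{lower}}
We look for a periodic common subsequence. All $k^p$ periods $U\in[k]^p$
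compete, each by greedily embedding $UUU\cdots$ in $Z$. At regular
intervals we eliminate those that have not gained on the average speed
$1/k$. We show that some period is never eliminated.

Choose $\kappa\in(0,1/4)$ so small that
$\sum_{i\le2\kappa Kp}\binom{Kp}{i}k^i\le k^{p/8}$ for all $p$. Put
$\eta=\kappa/48k$ and $L=\max(K,\lceil5/\eta\rceil+1)$. These depend only
on $k$. Set
\[
t=\lfloor n/L\rfloor,\qquad\beta=\frac{t}{100N},\qquad
p=\lfloor\beta t/2\rfloor,\qquad s=\beta^2t .
\]
Then $p=\Theta(n^2/N)$. If $c_k$ is small enough, the assumption on $N$
gives
\begin{equation}\label{parameters}
\beta\le1,\qquad\sqrt n\le p\le t/K,\qquad
\eta^{-2}\log n\le s\le\beta^2N\le\tfrac1{20}p\log k .
\end{equation}
Extend $Z$ by fewer than $t$ random symbols so that it splits into at most
$3N/t$ \emph{stretches} of length $t$.

Let $R_U(x)$ be the number of symbols of $UUU\cdots$ matched greedily in
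$Z[0,x)$, and let $X_U(x)=R_U(x)-x/k$. At position $x$, the period $U$
\emph{awaits} the symbol $U[R_U(x)\bmod p]$. For a stretch $[y,y+t)$, write
\[
M_U(x)=X_U(x)-X_U(y),\qquad M_U^*=\max_{y\le x\le y+t}|M_U(x)|.
\]
Say that $U$ \emph{survives} the stretch if $M_U(y+t)\ge2\eta\beta t$ and
$M_U^*\le3\beta t$.

\begin{lem}\label{survive}
Condition on $Z[0,y)$, and fix $\mathcal S\subseteq[k]^p$ with
$|\mathcal S|\ge k^{p/2}$. With probability $1-O(n^{-2})$, at least
$e^{-2s}|\mathcal S|$ members of $\mathcal S$ survive $[y,y+t)$.
\end{lem}

The proof uses a weighted majority vote with a second-order penalty, an
idea from prediction with expert advice~\cite{LW,CMS}.

\begin{proof}
Let $\zeta=\beta^2/12k$. Give each $U\in\mathcal S$ the weight
\[
w_U(x)=\exp\bigl(\beta M_U(x)-\zeta m_U(x)\bigr),
\]
where $m_U$ is defined recursively as follows. The \emph{leader} at $x$ is
the symbol awaited by the largest total weight, with ties going to the
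smaller symbol. A period \emph{dissents} at $x$ if it awaits another
symbol, and $m_U(x)$ counts the dissents of $U$ in $[y,x)$. Let $W(x)$ be
the average of $w_U(x)$ over $\mathcal S$, so that $W(y)=1$.

\emph{The average weight stays large.} Let $d$ be the fraction of the
weight that dissents at $x$. Multiply the weights of the dissenters by
$e^{-\zeta}$, and let $\nu(a)$ be the fraction of the resulting weight that
awaits $a$. Then
\[
\frac{W(x+1)}{W(x)}
=(1-d+de^{-\zeta})\,e^{-\beta/k}\bigl(1+(e^\beta-1)\nu(Z[x])\bigr).
\]
The first factor is at least $e^{-\zeta d}$ by convexity. The leader
maximizes $\nu$, so
$\sum_a\nu(a)(1-\nu(a))\ge1-\max_a\nu(a)\ge de^{-\zeta}\ge d/2$. For
$\beta,v\in[0,1]$ we have
\[
\log(1+(e^\beta-1)v)\ge\beta v+\beta^2v(1-v)/6,
\]
because the second derivative of the left side in $\beta$ is at least
$e^{-\beta}v(1-v)$. Averaging over $Z[x]$, the expected increment of
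$\log W$ is at least $-\zeta d+\beta^2d/12k=0$. Given the past, the
increment lies in an interval of length $\beta$. By Lemma~\ref{azuma},
except with probability $e^{-2\eta^2s}\le n^{-2}$,
\begin{equation}\label{weight}
W(y+t)\ge e^{-\eta s}.
\end{equation}

\emph{Small sets carry little weight.} Each $M_U$ is a sum of independent
centered Bernoulli variables. Doob's $L^2$ inequality for
$e^{\pm\beta M_U}$ and Lemma~\ref{azuma} give
$\E[e^{2\beta M_U^*}]\le8e^{s/2}$. So, except with probability
$8e^{-s/2}=O(n^{-2})$,
\begin{equation}\label{second}
\frac1{|\mathcal S|}\sum_{U\in\mathcal S}e^{2\beta M_U^*}\le e^s .
\end{equation}
Since $w_U\le e^{\beta M_U^*}$, the Cauchy--Schwarz inequality then shows
that a subset of $\mathcal S$ of density $\rho$ contributes at most
$\sqrt{\rho e^s}$ to $W(y+t)$.

\emph{Almost every period dissents often.} By \eqref{rich}, we may assume
that $Z[y,y+t)$ is $p$-rich. Fix $Z$, and with it all the leaders. Fix also
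$\lfloor t/Kp\rfloor\ge t/2Kp$ disjoint pieces of the stretch, each of
length $Kp$. If $m_U(y+t)<\kappa t$, then $U$ dissents fewer than
$2\kappa Kp$ times in some piece.

Record this piece, the positions of the dissents in it, the symbols awaited
at those positions, and $R_U\bmod p$ at the start of the piece. These data
determine every symbol that $U$ awaits in the piece, and hence the symbols
it matches there. By richness it matches at least $p$ symbols, so the data
determine $U$. The number of such periods is therefore at most
$tpk^{p/8}\le k^{p/4}$. By \eqref{parameters}, their density in
$\mathcal S$ is at most $k^{-p/4}\le e^{-5s}$.

\emph{Counting survivors.} Periods with $m_U(y+t)<\kappa t$ contribute at
most $e^{-2s}$ to $W(y+t)$. Periods with $M_U^*>3\beta t$ have
$w_U\le e^{2\beta M_U^*-3s}$, so by \eqref{second} they also contribute at
most $e^{-2s}$. Every other non-survivor has weight at most
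$\exp(2\eta s-\zeta\kappa t)=e^{-2\eta s}$. By \eqref{weight}, the
survivors contribute at least $e^{-\eta s}-3e^{-2\eta s}\ge e^{-s/2}$.
Hence their density is at least $e^{-2s}$.
\end{proof}

Start with $\mathcal S=[k]^p$ and apply Lemma~\ref{survive} to the
stretches in order, keeping only the survivors each time. By
\eqref{parameters}, as long as the applications succeed, the set has size
at least
\[
k^p\exp(-2s\cdot3N/t)=k^p\exp(-6\beta^2N)\ge k^{p/2},
\]
so the lemma remains applicable. There are $O(\sqrt n)$ stretches. Thus,
with probability $1-O(1/n)$, some $U$ survives all of them.

A window $[x,x+n)$ consists of at least $L-1$ whole stretches, preceded by
the end of one stretch and followed by the beginning of another. Therefore
\[
X_U(x+n)-X_U(x)\ge2\eta\beta t(L-1)-6\beta t-3\beta t\ge\beta t\ge2p .
\]
So every window has, as a subsequence, some subword of $UUU\cdots$ of
length $\lceil n/k\rceil+2p$. Each such subword contains the prefix of
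$UUU\cdots$ of length $\lceil n/k\rceil+p$. This prefix is common to all
the windows, and $p\ge c_kn^2/N$ once $c_k$ is small enough.\qed

\end{document}
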